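\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,parskip}
\usepackage[margin=2.67cm]{geometry}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Ot}{\widetilde O}
\newcommand{\ii}{\mathrm{i}}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}[theorem]
\newtheorem*{assumption}{Model Assumption}

\title{The Quantum Advantage for Gaussian Process Regression Is Quadratic}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The quantum algorithms proposed for Gaussian Process Regression lose their exponential speedup because kernel matrices are ill-conditioned. We determine what arbitrary quantum algorithms can achieve. For every bounded kernel and every distribution of i.i.d.\ inputs, a quantum algorithm making $T$ queries to the data predicts no better than classical regression on $O(T^2)$ of the points. In the other direction, we compute the posterior mean for $m$ points to within $\epsilon$ posterior standard deviations, and the variance to relative error $\epsilon$, with $\Ot(\sqrt{mD\ell}+\sqrt m/\epsilon)$ queries. Here $D$ is the effective dimension, $\ell\le1$ is the largest leverage score, and the residuals are of the size of the noise. The condition number enters only through logarithms, and the bound is optimal. For the RBF, rational quadratic and Mat\'ern kernels in fixed dimension the running time is $m^{1/2+o(1)}$. No quantum algorithm has a smaller exponent, and classical algorithms need time $m^{1-o(1)}$.
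\end{abstract}

\section{Introduction}

Gaussian Process Regression (GPR) is a natural target for quantum computers, since its predictions come from one large linear system \cite{RW,HHL}. Lowe, Kim and Bondesan \cite{LKB} proved that on i.i.d.\ data the condition number of this system grows linearly with the number $m$ of data points. It follows that the existing quantum algorithms give no exponential speedup. Their argument concerns particular algorithms. It leaves open whether a method that avoids the condition number could restore the exponential speedup and, if not, how large the true advantage is.

In this paper we answer both questions. We first prove a limit on all quantum algorithms: $T$ quantum queries to the data are worth at most $O(T^2)$ classical samples, whatever the bounded kernel, the input distribution and the dimension. We then give an algorithm whose cost is governed by the effective dimension of the kernel matrix instead of its condition number, and prove it optimal. For the standard kernels the two results meet, and the quantum complexity of GPR has exponent $1/2$. The best exponent among the algorithms assessed in \cite{LKB} is $2$.

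Our main technical contribution is a quantum walk on small subsamples of the data. Each subsample gives a noisy but almost unbiased estimate of the posterior mean. The walk averages these estimates while exchanging one point at a time, so that the costs of dimension and of precision add rather than multiply.

\subsection{Overview of Gaussian Process Regression}

Let $k$ be a positive semi-definite kernel on a space $\mathcal X$ and let $\sigma^2>0$ be the noise variance. Given records $(x_i,y_i)_{i=1}^m$, put $K=[k(x_i,x_j)]_{i,j}$ and $\mathbf k_x=[k(x_i,x)]_i$. The posterior mean and variance are
\[
\bar f(x)=\mathbf k_x^T(K+\sigma^2I)^{-1}\mathbf y,\qquad V(x)=k(x,x)-\mathbf k_x^T(K+\sigma^2I)^{-1}\mathbf k_x .
\]
The task is to compute $\bar f_*=\bar f(x_*)$ and $V_*=V(x_*)$ at a test point $x_*$. We measure the error in $\bar f_*$ in units of $\sqrt{V_*}$. An error much larger than this would invalidate the error bar that GPR reports.

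Let $H$ be the reproducing kernel Hilbert space of $k$, and write $\phi(x)=k(x,\cdot)$, $\phi_i=\phi(x_i)$ and $\phi_*=\phi(x_*)$. Define
\[
A=I+\sigma^{-2}\sum_i\phi_i\otimes\phi_i,\qquad \norm g_A^2=\ip g{Ag}=\norm g_H^2+\sigma^{-2}\sum_i g(x_i)^2 .
\]
The Woodbury identity gives the equivalent formulas
\begin{equation}\label{eq:feature}
\bar f=\sigma^{-2}A^{-1}\sum_iy_i\phi_i,\qquad V_*=\ip{\phi_*}{A^{-1}\phi_*}=\max_{g\neq0}\frac{g(x_*)^2}{\norm g_A^2}.
\end{equation}
The \emph{leverage scores} are $\ell_i=V(x_i)/\sigma^2\in[0,1]$. Their sum $\operatorname{Tr}K(K+\sigma^2I)^{-1}$ is the \emph{effective dimension}.

\subsection{Quantum Algorithms for Regression}

By \cite{LKB}, the running time bounds of Zhao et al.\ \cite{Zhao}, Chen et al.\ \cite{Chen} and Farooq et al.\ \cite{Farooq} grow as $m^4$, $m^2$ and $m^2$ on i.i.d.\ data, even before their dependence on precision is counted.

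The closest algorithms to ours treat regression with $p$ explicit features. Apers and Gribling \cite{AG} build a constant-factor preconditioner with $\Ot(\sqrt{mp})$ row queries. They also estimate a matrix-vector product, to error $\epsilon$ in the preconditioned norm, with $\Ot(p\sqrt m/\epsilon)$ queries. Neither bound involves a condition number. Our algorithm replaces $p$, which is infinite for most kernels, by the effective dimension, and removes it from the term containing $\epsilon$. Liu and Ji \cite{LJ} minimise the ridge objective to relative error $\epsilon'$ with $\Ot(\sqrt{mp}/\epsilon')$ row queries. This guarantees posterior accuracy only for $\epsilon'$ of order $1/m$, where the bound is not sublinear. Gil-Fuster et al.\ \cite{GF} find the optimal cost of evaluating a quantum kernel model whose coefficients are already trained.

We use several known ideas. The preconditioner comes from leverage score sampling along a decreasing sequence of ridges \cite{BLESS}, accelerated as in \cite{AG}. The walk combines the complex phases of Kothari and O'Donnell \cite{KO} with quantum walks on stored samples \cite{AmbWalk,Szegedy}, which have been applied to counting in \cite{LN}. We analyse it with a flow, in the spirit of \cite{BelovsFlow}.

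\subsection{Previous Results on the Limits of Quantum Learning}

Ciliberto et al.\ \cite{CRRW} observed that statistical accuracy requires a precision polynomial in $1/m$. Algorithms whose cost is polynomial in the inverse precision therefore cannot run in polylogarithmic time. Zhandry's small-range distributions \cite{Zhandry} simulate $T$ quantum queries to an i.i.d.\ table with $O(T^3)$ samples, up to a constant statistical distance. Belovs \cite{Belovs} proved a quadratic relation for distinguishing two fixed distributions, and Nayak and Wu \cite{NW} proved the optimal lower bound for the mean of a list of bits. Our lower bound joins an infinitesimal form of Belovs's rotation argument to the van Trees method \cite{GL}. We then compare the result with the learning curve of GPR, using variational bounds of the kind studied in \cite{OV}.

\section{Results}

\subsection{Main Theorems}

As in \cite{LKB}, we suppose that the data have been loaded. A \emph{query} is one use of
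\[
\mathcal O=\sum_{i=1}^m\ket i\langle i|\otimes U(x_i,y_i),
\]
its inverse, or a controlled version. In our algorithms $U(x,y)$ writes the record $(x,y)$ into a register. In our lower bounds it may be any finite-dimensional unitary depending measurably on $(x,y)$. This covers quantum feature maps and, at constant cost, access to the entries of $K$.

When counting \emph{operations}, we charge one unit for a query, a gate, an arithmetic operation, a rotation through a computed angle or a kernel evaluation. We neglect rounding, since every matrix we invert has polynomially bounded condition number.

Some of our results concern data generated by the model on which GPR is based.

\begin{assumption}
The space $H$ is separable and $\phi$ is measurable. The inputs $x_i$ are i.i.d.\ with law $\mu$, and $y_i=f(x_i)+\sigma z_i$. Here $f$ is a centred Gaussian process with covariance $k$, the $z_i$ are standard normal, and all of these are independent.
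\end{assumption}

Write $f_*=f(x_*)$. The \emph{learning curve} $v(n)$ is the expected value of $V_*$ for $n$ records. It is the mean squared error of classical GPR on $n$ records, and no predictor based on those records does better.

\begin{theorem}\label{thm:limit}
Suppose that the Model Assumption holds and that $k(x,x)\le B$ for all $x$. Let $M$ be the output of any quantum algorithm making $T\ge1$ queries. The algorithm may depend on $k,\sigma,\mu,x_*$ and $m$, and may use unlimited computation. Then
\[
\E(M-f_*)^2\ \ge\ v(n),\qquad n=\big\lceil4(1+B/\sigma^2)T^2\big\rceil .
\]
Conversely, for each $1\le n\le m$, some such algorithm makes $O(\sqrt n)$ queries and satisfies $(M-f_*)^2\le40(1+B/\sigma^2)v(n)$ with probability at least $2/3$.
\end{theorem}

Every output computed from the data satisfies
\begin{equation}\label{eq:pyth}
\E(M-f_*)^2=\E(M-\bar f_*)^2+v(m).
\end{equation}
Hence classical GPR on the first $\min(n,m)$ records also approximates the exact posterior mean at least as well as $M$ does. \emph{Every quantum algorithm for GPR prediction is therefore dequantised by subsampling, with a quadratic overhead in queries and no loss of accuracy.} A polynomial overhead also suffices for unbounded kernels, a case left open in \cite{LKB}.

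\begin{corollary}\label{cor:unbounded}
Replace the bound on the diagonal by $\E_\mu k(x,x)^2<\infty$. Then $\E(M-f_*)^2\ge v(n)/2$, where $n=\lceil4T^2+16T^4\sigma^{-4}\E_\mu k(x,x)^2\rceil$.
\end{corollary}

The converse in Theorem \ref{thm:limit} uses knowledge of $\mu$ and matches GPR only up to a constant factor. Our main algorithm computes the posterior of the given data set to any accuracy, and makes no distributional assumption. It is given numbers $B$, $\rho\ge1$, $\ell\le1$ and $1\le D\le m\ell$ such that, for all $i$,
\begin{equation}\label{eq:promise}
k(x_i,x_i)\le B,\qquad |y_i-\bar f(x_i)|\le\rho\sigma,\qquad \ell_i\le\ell,\qquad\sum_j\ell_j\le D .
\end{equation}
The choice $\ell=1$ is always allowed.

\begin{theorem}\label{thm:alg}
Let $\epsilon,\delta\in(0,1)$. For any kernel, any test point and any data satisfying \eqref{eq:promise}, a quantum algorithm returns $\hat f$ and $\hat V$ with
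\[
|\hat f-\bar f_*|\le\epsilon\sqrt{V_*},\qquad|\hat V-V_*|\le\epsilon V_*
\]
with probability at least $1-\delta$, using
\[
\Ot\Big(\sqrt{mD\ell}+\frac{\rho\sqrt m}{\epsilon}\Big)
\]
queries. The number of operations is larger by a factor $\Ot(D^2)$. Here $\Ot$ hides powers of $\log\big(2m\rho(1+B/\sigma^2)/(\epsilon\delta)\big)$.
\end{theorem}

When the leverage scores are balanced, so that $\ell=O(D/m)$, the bound is $\Ot(D+\rho\sqrt m/\epsilon)$. An effective dimension as large as $\sqrt m$ then costs no extra queries.

Let $\lambda_1\ge\lambda_2\ge\dots$ be the eigenvalues of the integral operator of $k$ on $L_2(\mu)$. The condition number is governed by $\lambda_1$ \cite{LKB}. The cost of our algorithm is governed by how fast the eigenvalues decay.

\begin{corollary}\label{cor:decay}
Under the assumptions of Theorem \ref{thm:limit}, suppose that $\lambda_j=O(j^{-\beta})$ with $\beta>1$. Then $\Ot(m^{1/2+1/(2\beta)}+\sqrt m/\epsilon)$ queries give the accuracy of Theorem \ref{thm:alg} with probability at least $2/3$.
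\end{corollary}

Both terms in Theorem \ref{thm:alg} are necessary.

\begin{theorem}\label{thm:opt}
Let $\epsilon\le1/10$ and $\rho=1$. Consider estimating $\bar f_*$ to within $\epsilon\sqrt{V_*}$, with probability $2/3$, on all data satisfying \eqref{eq:promise}.
\begin{enumerate}
\item[(a)] For every kernel with $\sigma^2/m\le k(x_*,x_*)\le B$, this takes $\Omega(\min\{m,\sqrt m/\epsilon\})$ quantum queries, or $\Omega(m)$ classical queries.
\item[(b)] If $B/\sigma^2\ge\max\{1,\sqrt{D\ell^3}\}$, then for some kernel with diagonal at most $B$ it takes $\Omega(\min\{m,\sqrt{mD\ell}+\sqrt m/\epsilon\})$ quantum queries.
\end{enumerate}
\end{theorem}

The condition in (b) holds for all $D$ and $\ell$ once $B/\sigma^2\ge\sqrt m$, and this ratio affects only the logarithms in Theorem \ref{thm:alg}. For $\rho=1$ and polynomially bounded $B/\sigma^2$, the worst-case quantum query complexity of GPR is thus
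\[
\widetilde\Theta\big(\min\{m,\ \sqrt{mD\ell}+\sqrt m/\epsilon\}\big).
\]

\subsection{Standard Kernels}

For the kernels most used in practice we can also determine the running time. In the next theorem everything except $m$ is fixed.

\begin{theorem}\label{thm:std}
Suppose that the Model Assumption holds on $\mathbb R^d$. Let $\mu$ have finite moments of all orders and a bounded density that is bounded away from zero near $x_*$. Fix $\epsilon\in(0,1)$, and call an output $M$ accurate if $\E(M-\bar f_*)^2\le\epsilon^2v(m)$.
\begin{enumerate}
\item[(a)] For a Mat\'ern kernel of any smoothness $\nu>0$, a quantum algorithm gives an accurate output in $\Ot(\sqrt m)$ operations. Any accurate quantum algorithm needs $\Omega(\sqrt m)$ queries, and any accurate classical algorithm needs $\Omega(m)$.
\item[(b)] For the RBF and rational quadratic kernels the same holds with $O(m^{1/2+\eta})$, $\Omega(m^{1/2-\eta})$ and $\Omega(m^{1-\eta})$, for every $\eta>0$.
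\end{enumerate}
These quantum algorithms also return $V_*$ to relative error $\epsilon$ with probability $1-O(1/m)$. They use no information about $\mu$ beyond the constants in the hypotheses.
\end{theorem}

This includes the RBF kernel with Gaussian inputs, which is the main numerical example of \cite{LKB}. For the Mat\'ern kernel the effective dimension grows as a power of $m$. We avoid this cost by proving a version of the screening effect \cite{Stein} for noisy data, which lets us discard the records far from $x_*$.

\section{Discussion}

Table \ref{tab} places Theorem \ref{thm:std} beside the complexities found in \cite{LKB}. Their conclusion that there is no exponential speedup holds for all quantum algorithms, including those with preconditioners or with solvers that do not depend on the condition number. The obstruction is the amount of information that a query carries about $f$. The growth of the condition number does not prevent a sublinear running time.

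\begin{table}[ht]
\centering
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{|l|c|}
\hline
\textbf{Algorithm}&\textbf{Exponent of $m$ in the running time}\\ \hline
Zhao et al.\ \cite{Zhao}&$4$\\
Classical Cholesky&$3$\\
Chen et al.\ \cite{Chen}, Farooq et al.\ \cite{Farooq}&$2$\\
Any classical algorithm&at least $1$\\
This paper&$1/2$\\
Any quantum algorithm&at least $1/2$\\ \hline
\end{tabular}
\caption{Cost of one GPR prediction in the setting of Theorem \ref{thm:std}. The first three rows are from \cite{LKB}.}\label{tab}
\end{table}

The lower bounds count every access to the data, including those made to build an index or another summary. The running times assume fast quantum access to the records, and refer to a single test point. The quadratic relation of Theorem \ref{thm:limit} concerns queries. Solving the subsampled problem by Cholesky decomposition takes $O(T^6)$ operations, so the gap in time for a general kernel is polynomial but may exceed quadratic. An advantage in evaluating $k$ itself is not excluded.

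Two questions remain. The hard instances in Theorem \ref{thm:opt}(b) have labels much larger than the prior suggests. We do not know whether the term $\sqrt{mD\ell}$ is needed for data drawn from the model, with constant noise and unknown $\mu$. Also, Theorem \ref{thm:limit} does not cover structured inputs that are not i.i.d., another case raised in \cite{LKB}.

\section{Methods}

\subsection{Statement and Proof of Lemmas}

The first two lemmas use the Model Assumption with $\E_\mu k(x,x)<\infty$. Let $\Sigma=\E_\mu[\phi(x)\otimes\phi(x)]$, let $\norm\cdot_\mu$ be the norm of $L_2(\mu)$, and define
\[
u(t)=\ip{\phi_*}{(I+t\Sigma)^{-1}\phi_*}=\max_{g\ne0}\frac{g(x_*)^2}{\norm g_H^2+t\norm g_\mu^2}.
\]

\begin{lemma}\label{lem:curve}
For $h\in L_2(\mu)$ put $Z_n=\frac1n\sum_{i\le n}h(x_i)y_i$. Then
\[
u(n/\sigma^2)\le v(n)\le\E(Z_n-f_*)^2\le\norm{\phi_*-\E_\mu[h\phi]}_H^2+\frac1n\E_\mu\big[h(x)^2(k(x,x)+\sigma^2)\big].
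\]
\end{lemma}

\begin{proof}
For $n$ records, $V_*\ge2g(x_*)-\norm g_A^2$ for every $g\in H$. Taking expectations and maximising over $g$ gives the first inequality. The second holds because the posterior mean minimises the mean squared error. Given the inputs, the mean squared error of $Z_n$ is
\[
\Big\lVert\phi_*-\frac1n\sum_ih(x_i)\phi_i\Big\rVert_H^2+\frac{\sigma^2}{n^2}\sum_ih(x_i)^2 .
\]
Splitting the expectation of the first term into bias and variance gives the third inequality.
\end{proof}

\begin{lemma}\label{lem:fisher}
The output of any quantum algorithm making $T$ queries satisfies $\E(M-f_*)^2\ge u(4T^2/\sigma^2)$.
\end{lemma}

\begin{proof}
Fix $g\in H$ with $\norm g_H=1$. Expanding $f$ in an orthonormal basis of $H$ that contains $g$, we write $f=\theta g+f_0$, where $\theta$ is standard normal and independent of $f_0$. We condition on $f_0$ throughout.

Given $\theta$, the records are i.i.d. Let $\psi\in L_2(\mu\times dy)$ be the square root of their density. Its derivative in $\theta$ satisfies $\ip\psi{\dot\psi}=0$ and $\norm{\dot\psi}=\norm g_\mu/(2\sigma)$. The operator $G=\ket{\dot\psi}\langle\psi|-\ket\psi\langle\dot\psi|$ is anti-Hermitian, has norm $\norm{\dot\psi}$, and maps $\psi$ to $\dot\psi$.

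Keep the data in $m$ additional registers, in the state $\psi^{\otimes m}$, and let these registers control the queries. With measurements deferred, the algorithm is a unitary $\mathcal A$, and $M$ is a bounded observable on its own registers. The final state $\Xi=\mathcal A(\psi^{\otimes m}\otimes\ket0)$ reproduces the distribution of the output given $\theta$. Let $\mathbf G=\sum_iG_i$, where $G_i$ acts on the $i$th data register. Then
\[
\dot\Xi=\mathbf G\,\Xi+[\mathcal A,\mathbf G](\psi^{\otimes m}\otimes\ket0).
\]
Gates other than queries commute with $\mathbf G$. For a query,
\[
[\mathcal O,\mathbf G]=\sum_i\ket i\langle i|\otimes[U(x_i,y_i),G_i],
\]
which has norm at most $2\norm G$. The same bound holds for inverse and controlled queries. Hence $\norm{[\mathcal A,\mathbf G]}\le T\norm g_\mu/\sigma$.

Let $a(\theta)$ and $s(\theta)^2$ be the mean and variance of $M$ given $\theta$. Since $M$ commutes with $\mathbf G$, the operator $(M-a)\mathbf G$ is anti-Hermitian. The term $\mathbf G\,\Xi$ therefore contributes nothing to $a'$, and
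\[
|a'(\theta)|=\big|2\operatorname{Re}\ip{(M-a)\Xi}{\dot\Xi}\big|\le\frac{2T\norm g_\mu}{\sigma}\,s(\theta).
\]
Let $b(\theta)=a(\theta)-f_0(x_*)-\theta g(x_*)$ be the bias. Gaussian integration by parts gives $\E b'=\E[\theta b]$. By Cauchy--Schwarz,
\[
|g(x_*)|=|\E a'-\E[\theta b]|\le\Big(1+\frac{4T^2\norm g_\mu^2}{\sigma^2}\Big)^{1/2}\big(\E s^2+\E b^2\big)^{1/2}.
\]
The sum $\E s^2+\E b^2$ is the mean squared error given $f_0$. Square, average over $f_0$, and maximise over $g$.
\end{proof}

The next two lemmas concern a fixed data set. We use two standard facts.
\begin{itemize}
\item Suppose a circuit raises a flag with probability at least $a$. Then $O(a^{-1/2}\log(2/\delta))$ uses of the circuit and its inverse prepare the flagged state to error $\delta$ \cite{YLC}. As many uses estimate the probability to any fixed relative error, with failure probability $\delta$ \cite{BHMT}.
\item Suppose independent positive semi-definite $m\times m$ matrices have norm at most $\beta$, and the mean of their sum is at most $I$. Then the sum differs from its mean by more than $\tau\le1$ in norm with probability at most $2m\,e^{-\tau^2/(3\beta)}$ \cite{Tropp}.
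\end{itemize}
From now on, an index in a quantum register is always stored together with its record.

\begin{lemma}\label{lem:pre}
Let $\sigma=1$ and assume \eqref{eq:promise}. With probability $1-\delta$, using $\Ot(\sqrt{mD\ell})$ queries, we can find an operator $P$ with $0.99A\preceq P\preceq1.01A$. It is the identity plus a weighted sum of $\Ot(D)$ of the terms $\phi_i\otimes\phi_i$. The weights
\begin{equation}\label{eq:weights}
p_i=3\ip{\phi_i}{P^{-1}\phi_i}+D/m,\qquad\Lambda=\sum_ip_i,\qquad q_i=p_i/\Lambda
\end{equation}
satisfy $p_i\ge\ell_i+D/m$ and $\Lambda\le5D$. With $\Ot(\sqrt{m\ell/D})$ further queries we can prepare $\ket q=\sum_i\sqrt{q_i}\ket i$ to error $\delta$, or find $\hat\Lambda$ with $|\hat\Lambda/\Lambda-1|\le10^{-3}$.
\end{lemma}

\begin{proof}
For $\lambda\ge1$ let $A^{(\lambda)}=\lambda I+\sum_i\phi_i\otimes\phi_i$. Call $P$ good for $\lambda$ if $0.99A^{(\lambda)}\preceq P\preceq1.01A^{(\lambda)}$. If $\lambda\ge100mB$, then $\lambda I$ is good for $\lambda$. We start at the least such power of two and halve $\lambda$ until it equals $1$.

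Suppose that $P$ is good for $\lambda$ or for $2\lambda$. Then $0.99A^{(\lambda)}\preceq P\preceq2.02A^{(\lambda)}$, so the weights \eqref{eq:weights} satisfy
\[
\ip{\phi_i}{(A^{(\lambda)})^{-1}\phi_i}+D/m\le p_i\le4\ell_i+D/m\le5\ell,\qquad D\le\Lambda\le5D .
\]
Prepare a uniform superposition over $i$ and raise a flag with probability $p_i/(5\ell)$. The flagged state is $\ket q$, and its probability is $\Lambda/(5m\ell)\ge D/(5m\ell)$. This gives $\ket q$ and $\hat\Lambda$ at the stated cost.

Now draw $s=\Ot(D)$ indices $i_1,\dots,i_s$ from $q$, and set
\[
P'=\lambda I+\frac{\hat\Lambda}s\sum_{t=1}^s\frac{\phi_{i_t}\otimes\phi_{i_t}}{p_{i_t}} .
\]
Replace $\hat\Lambda$ by $\Lambda$ for the moment, so that $\E P'=A^{(\lambda)}$. After conjugation by $(A^{(\lambda)})^{-1/2}$, the summands have norm at most $5D/s$ and act on a common space of dimension at most $m$. The concentration bound with $\tau=0.005$ applies, and restoring $\hat\Lambda$ adds an error below $0.002$. So $P'$ is good for $\lambda$ with high probability. Each of the logarithmically many rounds costs $\Ot(D\sqrt{m\ell/D})$ queries.
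\end{proof}

\begin{lemma}\label{lem:walk}
Let $p_i\ge p_0>0$ be weights computable from the records, with $p_0$ known and $\Lambda=\sum_ip_i\le5mp_0$. Let $\mathbf i=(i_1,\dots,i_r)$ have independent entries with law $q=p/\Lambda$, and let $F(\mathbf i)\in\mathbb R$ be computable from the corresponding $r$ records. Put
\[
\Delta_t=\E[F\mid i_t,\dots,i_r]-\E[F\mid i_{t+1},\dots,i_r].
\]
Suppose we know $R_0$ and $S>0$ such that
\[
|\E F|\le R_0,\qquad rm\sum_{t=1}^r\E[q_{i_t}\Delta_t^2]\le S^2 .
\]
Then $\E F$ can be estimated to within $\tau$, with probability $1-\delta$, from $\Ot(1)$ copies of $\ket q^{\otimes r}$ and $\Ot(1+S/\tau)$ steps. Each step uses $O(1)$ queries and $O(1)$ evaluations of $F$ and of $p_{i_1},\dots,p_{i_r}$. Here $\Ot$ hides powers of $\log(2+R_0/\tau)$ and $\log(2/\delta)$.
\end{lemma}

\begin{proof}
\emph{The walk.} From $\mathbf i$, the move $(t,i')$ replaces $i_t$ by $i'$. Give this move probability $p_0/(rmp_{i_t})$, and give the remaining probability to a move $\perp$ that does nothing. Define the isometry
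\[
J\ket{\mathbf i}=\ket{\mathbf i}\sum_{e}\sqrt{\Pr(e\mid\mathbf i)}\,\ket e ,
\]
where $e$ ranges over the moves. Since $i'$ is uniform, $J$ needs only the one query that loads its record. Let $X$ exchange $i_t$ and $i'$ in $\ket{\mathbf i}\ket{t,i'}$ and fix $\ket{\mathbf i}\ket\perp$. This needs no query.

Put $\pi=\ket q^{\otimes r}$ and $\psi=J\pi$. Then
\[
\psi(\mathbf i;t,i')^2=\frac{p_0}{rm\Lambda}\prod_{s\ne t}q_{i_s}
\]
does not depend on $i_t$ or $i'$, so $X\psi=\psi$.

\emph{The flow.} Let $c_t(\mathbf i)=q_{i_t}\Delta_t(\mathbf i)$. Its sum over $i_t$ is zero when the other indices are fixed. Writing $\mathbf i'$ for the result of the move $(t,i')$, define
\[
\omega(\mathbf i;t,i')=\frac{r\Lambda}{p_0}\,\psi(\mathbf i;t,i')\big(c_t(\mathbf i)-c_t(\mathbf i')\big),\qquad\omega(\mathbf i;\perp)=0 .
\]
Then $X\omega=-\omega$, and
\[
(J^\dagger\omega)(\mathbf i)=\pi(\mathbf i)\sum_t\frac1{mq_{i_t}}\sum_{i'}\big(c_t(\mathbf i)-c_t(\mathbf i')\big)=\pi(\mathbf i)\sum_t\Delta_t=\pi(\mathbf i)\big(F(\mathbf i)-\E F\big).
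\]
If $m$ numbers $a_i$ sum to zero, then $\sum_{i,i'}(a_i-a_{i'})^2=2m\sum_ia_i^2$. Therefore
\[
\norm\omega^2=\frac{2r\Lambda}{p_0}\sum_t\E[q_{i_t}\Delta_t^2]\le10S^2 .
\]

\emph{An approximate eigenvector.} Suppose we know $a$ and $R$ with $|\E F-a|\le R$. Set $N=\lceil100S/R\rceil$ and $\eta=1/(2NR)$. Regarding $F$ as a diagonal operator, one step is the unitary
\[
W=X\Big(J\,\frac{1+\ii\eta(F-a)}{1-\ii\eta(F-a)}\,J^\dagger-(I-JJ^\dagger)\Big).
\]
Let $w=\eta(\E F-a)$ and $\psi_\pm=(1\pm\ii w)\psi\pm\ii\eta\omega$. We have $J^\dagger\psi_\pm=(1\pm\ii\eta(F-a))\pi$, and the components of $\psi_+$ and $\psi_-$ orthogonal to the range of $J$ are opposite. The operator in brackets thus maps $\psi_-$ to $\psi_+$, and $W\psi_-=(1+\ii w)\psi-\ii\eta\omega$. With $\zeta=(1+\ii w)/(1-\ii w)$, this reads
\[
(W-\zeta)\psi_-=\ii\eta(\zeta-1)\omega .
\]
Since $|\zeta-1|\le2|w|\le1/N$, we get $\norm{(W^N-\zeta^N)\psi_-}\le\eta\norm\omega$. Using $(1-\ii w)\psi=\psi_-+\ii\eta\omega$, we conclude that
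\[
\norm{(W^N-\zeta^N)\psi}\le3\eta\norm\omega\le3\sqrt{10}/200<0.05 .
\]

\emph{Estimation.} We have $\zeta^N=e^{\ii\alpha}$ with $\alpha=2N\arctan w\in[-1,1]$. Hence $\Ot(1)$ Hadamard tests of $W^N$ on $\psi$ give $\sin\alpha$ to within $0.1$. As a function of $\E F\in[a-R,a+R]$, $\sin\alpha$ has derivative $\cos\alpha/(R(1+w^2))\ge0.4/R$. We therefore learn $\E F$ to within $R/2$. Start from $a=0$ and $R=R_0$, and repeat until $R\le\tau$.
\end{proof}

Finally, let $k(x,x')=\int e^{\ii\xi\cdot(x-x')}\,d\varsigma(\xi)$ be a stationary kernel on $\mathbb R^d$. We say that it has \emph{order} $\nu$ if, for some integer $q\ge1$,
\[
\int\min(1,b|\xi|)^{2q}\,d\varsigma(\xi)=O(b^{2\nu})\qquad(0<b\le1).
\]
The Mat\'ern kernel has $d\varsigma\propto(\alpha^2+|\xi|^2)^{-\nu-d/2}d\xi$ for some $\alpha>0$, so it has order $\nu$ with any $q>\nu$. The RBF and rational quadratic kernels are infinitely differentiable. Their spectral measures have all moments, so they have every order. The next two lemmas are proved in the Supplementary Material. In both, $\mu$ is as in Theorem \ref{thm:std}.

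\begin{lemma}\label{lem:order}
Let $k$ have order $\nu$. Any $n$ inputs lying in $N$ balls of radius $b\le1$ have effective dimension $O(N+nb^{2\nu})$. Moreover, $v(n)=O(n^{-2\nu/(2\nu+d)})$.
\end{lemma}

\begin{lemma}\label{lem:screen}
Let $k$ be a Mat\'ern kernel and $h=m^{-1/(2\nu+d)}$. Let $V_*^R$ be the posterior variance at $x_*$ given only the records with inputs in $x_*+[-Rh,Rh]^d$. For every $\gamma>0$ there is an $R$, independent of $m$, such that $V_*\le V_*^R\le(1+\gamma)V_*$ with probability $1-O(m^{-9})$.
\end{lemma}

\subsection{Proof of Theorems}

\begin{proof}[Proof of Theorem \ref{thm:limit} and Corollary \ref{cor:unbounded}]
For $t>0$ let $g=(I+t\Sigma)^{-1}\phi_*$ and $h=tg$. Then $\phi_*-\E_\mu[h\phi]=g$ and $u(t)=\norm g_H^2+t\norm g_\mu^2$. Lemma \ref{lem:curve} gives
\begin{equation}\label{eq:lin}
v(n)\le\E(Z_n-f_*)^2\le\norm g_H^2+\frac{t^2}n\E_\mu\big[g(x)^2(k(x,x)+\sigma^2)\big].
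\end{equation}
If $n\ge t(B+\sigma^2)$, the right side is at most $u(t)$. Taking $t=4T^2/\sigma^2$ and applying Lemma \ref{lem:fisher} proves the lower bound. For the corollary, use $g(x)^2\le\norm g_H^2k(x,x)$. The right side of \eqref{eq:lin} is then at most $2u(t)$ whenever $n\ge t\sigma^2+t^2\E_\mu k(x,x)^2$.

For the converse take $t=n/(B+\sigma^2)$. By \eqref{eq:lin}, $\E(Z_m-f_*)^2\le u(t)$. The quantity $s^2=\frac1m\sum_ih(x_i)^2y_i^2$ satisfies $\E s^2/n\le t\norm g_\mu^2\le u(t)$. With $O(\sqrt n)$ queries, quantum mean estimation \cite[Theorem 1.1]{KO} finds the mean of a list to within its standard deviation divided by $\sqrt n$, with probability $0.9$. This gives $M$ with $|M-Z_m|\le s/\sqrt n$. By Markov's inequality, applied twice, $(M-f_*)^2\le40u(t)$ with probability at least $0.7$. Finally,
\[
u(t)\le(1+B/\sigma^2)\,u(n/\sigma^2)\le(1+B/\sigma^2)\,v(n).\qedhere
\]
\end{proof}

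\begin{proof}[Proof of Theorem \ref{thm:alg}]
Replacing $k$ by $k/\sigma^2$ and $y_i$ by $y_i/\sigma$, we take $\sigma=1$. We may assume $\phi_*\ne0$. Obtain $P$, $p$, $q$ and $\hat\Lambda$ from Lemma \ref{lem:pre}. The number $\ip{\phi_*}{P^{-1}\phi_*}$ gives $V_*$ to within $2\%$.

\emph{A common problem.} Put $\Gamma=m(1+mB)$ and $\theta=A^{-1}(b_0+\sum_iy_i\phi_i)$, where $b_0\in\{0,\phi_*\}$. Suppose that, for some known $\rho>0$,
\begin{equation}\label{eq:common}
\max_i|y_i-\theta(x_i)|\le\rho,\qquad\norm\theta_A\le\rho\Gamma .
\end{equation}
For $\gamma\le1$ we will estimate $\theta(x_*)$ to within $\gamma\rho\sqrt{V_*}$ with $\Ot(\sqrt{mD\ell}+\sqrt m/\gamma)$ queries.

For the mean, take $b_0=0$ and $\gamma=\epsilon/\rho$. Then $\theta=\bar f=\sum_i(y_i-\theta(x_i))\phi_i$ and $\norm A\le1+mB$, which gives \eqref{eq:common}. For the variance, take $b_0=\phi_*$ and set all labels to zero. Then $\theta(x_*)=\norm\theta_A^2=V_*$ and $|\theta(x_i)|\le\sqrt{\ell_iV_*}$. So we can use $\rho=2\ip{\phi_*}{P^{-1}\phi_*}^{1/2}$ and $\gamma=\epsilon/3$.

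\emph{The subsample estimator.} Let $A_i=\phi_i\otimes\phi_i+I/m$ and $b_i=y_i\phi_i+b_0/m$, so that $\sum_iA_i=A$ and $\sum_ib_i=A\theta$. Let $L=\lceil\log_2(2\Gamma/\gamma)\rceil$, $n=\lceil50D\rceil$ and $r=Ln$. Draw $i_1,\dots,i_r$ independently from $q$ and split them into $L$ consecutive batches of size $n$. With sums running over batch $j$, define
\[
\hat A_j=\frac{\hat\Lambda}n\sum_t\frac{A_{i_t}}{p_{i_t}},\qquad\hat b_j=\frac{\hat\Lambda}n\sum_t\frac{b_{i_t}}{p_{i_t}},\qquad\theta_j=\theta_{j-1}+P^{-1}(\hat b_j-\hat A_j\theta_{j-1}).
\]
Start from $\theta_0=0$ and let $F=\theta_L(x_*)$.

Write $c=\hat\Lambda/\Lambda$. Then $\E\hat A_j=cA$ and $\E\hat b_j=cA\theta$, so the error in $\hat\Lambda$ does not move the fixed point. The operator $I-cP^{-1}A$ has norm at most $1/8$ with respect to $\norm\cdot_A$. The batches are independent, so $e_j=\E\theta_j-\theta$ satisfies $e_j=(I-cP^{-1}A)e_{j-1}$. Hence
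\begin{equation}\label{eq:bias}
\norm{e_j}_A\le2^{-j}\rho\Gamma,\qquad|\E F-\theta(x_*)|\le\sqrt{V_*}\,\norm{e_L}_A\le\tfrac12\gamma\rho\sqrt{V_*}.
\end{equation}

\emph{The adjoint iteration.} Put $g_L=P^{-1}\phi_*$ and $g_{j-1}=(I-P^{-1}\hat A_j)g_j$. Then $g_j$ depends only on the batches after $j$. Downward induction on $j$ gives
\begin{equation}\label{eq:adjoint}
F=\ip{g_j}{\hat b_j-\hat A_j\theta_{j-1}}+\ip{Pg_j}{\theta_{j-1}}+\sum_{j'>j}\ip{g_{j'}}{\hat b_{j'}} .
\end{equation}
Only the first term depends on batch $j$.

Since $\norm{A^{-1/2}A_iA^{-1/2}}\le\ell_i+1/m\le p_i$, we have $A_iA^{-1}A_i\preceq p_iA_i$. For a fixed $g\in H$, splitting into mean and variance gives
\[
\E\norm{(I-P^{-1}\hat A_j)g}_A^2\le\frac{\norm g_A^2}{64}+\frac{c^2}{0.99^2\,n}\sum_i\frac{\ip g{A_iA^{-1}A_ig}}{q_i}\le\Big(\frac1{64}+\frac{6D}n\Big)\norm g_A^2\le\frac{\norm g_A^2}4 .
\]
As $\norm{g_L}_A^2\le2V_*$, it follows that
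\begin{equation}\label{eq:g}
\E\norm{g_j}_A^2\le2\cdot4^{j-L}V_* .
\end{equation}

\emph{The hypothesis of Lemma \ref{lem:walk}.} Let $t$ lie in batch $j$. The definition of $\Delta_t$ averages over all earlier batches, which replaces $\theta_{j-1}$ in \eqref{eq:adjoint} by $\theta+e_{j-1}$. Thus, when $i_t=i$,
\[
q_i\Delta_t=\frac cn\Big(a_i-q_i\sum_{i'}a_{i'}\Big),\qquad a_i=\underbrace{\ip{g_j}{b_i-A_i\theta}}_{a_i'}-\underbrace{\ip{g_j}{A_ie_{j-1}}}_{a_i''} .
\]
The numbers $a'_i$ sum to zero, and they differ from $g_j(x_i)(y_i-\theta(x_i))$ by a constant independent of $i$. Centring does not increase the Euclidean norm, so $\norm{a'}_2\le\rho\norm{g_j}_A$. Cauchy--Schwarz for the forms $A_i$, and then over $i$, gives $\norm{a''}_1\le\norm{g_j}_A\norm{e_{j-1}}_A$. Hence
\[
\E[q_{i_t}\Delta_t^2]\le\frac{c^2}{n^2}\big(\rho+2\norm{e_{j-1}}_A\big)^2\,\E\norm{g_j}_A^2\le\frac{2c^2\rho^2V_*}{n^2}\big(2^{j-L}+4\cdot2^{-L}\Gamma\big)^2\le\frac{25\rho^2V_*}{n^2},
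\]
by \eqref{eq:bias}, \eqref{eq:g} and $2^{-L}\Gamma\le1/2$. Summing over $t$,
\[
rm\sum_t\E[q_{i_t}\Delta_t^2]\le25L^2m\rho^2V_* .
\]

\emph{The cost.} Apply Lemma \ref{lem:walk} with $p_0=D/m$, $S=O(L\rho\sqrt{mV_*})$, $R_0=O(\rho\Gamma\sqrt{V_*})$ and $\tau$ between $\frac14\gamma\rho\sqrt{V_*}$ and $\frac12\gamma\rho\sqrt{V_*}$. By \eqref{eq:bias}, the result has the required accuracy. The walk makes $\Ot(\sqrt m/\gamma)$ queries. The $\Ot(D)$ copies of $\ket q$ cost $\Ot(\sqrt{mD\ell})$ queries in total. Making the preparation errors and failure probabilities sum to at most $\delta$ changes only logarithms.

Every vector that the algorithm computes is a combination of $\phi_*$ and the features of $\Ot(D)$ stored records. By the Woodbury identity, applying $P^{-1}$ requires a matrix inverse of size $\Ot(D)$, which is computed classically once for each preconditioner. Evaluating $F$ and $p_{i_1},\dots,p_{i_r}$ then takes $\Ot(D^2)$ operations. The $\Ot(D^3)$ operations for the inverses are within the stated bound, because $D\le\sqrt{mD\ell}$.
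\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:decay}]
Given the inputs, the residual vector $\sigma^2(K+\sigma^2I)^{-1}\mathbf y$ is centred Gaussian with covariance $\sigma^4(K+\sigma^2I)^{-1}\preceq\sigma^2I$. We can therefore take
\begin{equation}\label{eq:rho}
\rho=O(\sqrt{\log m})\quad\text{with probability }1-O(m^{-9}).
\end{equation}
The map $C\mapsto\operatorname{Tr}C(C+\sigma^2I)^{-1}$ is concave, and the non-zero eigenvalues of $\Sigma$ are those of the integral operator. So $\E\sum_i\ell_i\le\sum_jm\lambda_j/(m\lambda_j+\sigma^2)=O(m^{1/\beta})$. Apply Markov's inequality and Theorem \ref{thm:alg} with $\ell=1$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:opt}]
Rescale so that $\sigma=1$.

(a) Take $x_i=x_*$ and $y_i=\pm1/2$ for all $i$. Put $c=mk(x_*,x_*)/(1+mk(x_*,x_*))\in[1/2,1]$. Then $\bar f_*=\frac cm\sum_iy_i$ and $V_*=\ell_i=c/m$, so \eqref{eq:promise} holds. The required estimate gives the number of positive labels to within $\epsilon\sqrt{2m}$. Counting $m$ bits to within $\Delta\le m/4$ takes $\Omega(\min\{m,m/\Delta\})$ quantum queries \cite{NW}. A classical algorithm that leaves half of a uniformly random string unread faces a binomial count with standard deviation at least $\sqrt{m/8}$. For large $m$ it succeeds with probability below $2/3$.

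(b) Use the dot product kernel on the ball of radius $\sqrt B$ in $\mathbb R^N$, with $N=\max\{1,\lfloor D/8\rfloor\}$ and $x_*=N^{-1/2}(1,\dots,1)$. Part (a) applies to this kernel and proves the claim when $D<8$. It remains to prove the bound $\Omega(\sqrt{mD\ell})$ when $D\ge8$.

Let $s=\lceil1/\ell\rceil$ and $w=\lfloor m/(Ns)\rfloor\ge\lfloor4m\ell/D\rfloor\ge4$. Consider a string of $N$ blocks of $w$ symbols, in which block $j$ has exactly one non-zero symbol $z_j=\pm1$. Turn each symbol into $s$ identical records. A zero gives $(0,0)$, and $z_j$ gives $(\sqrt B\,\mathbf e_j,(1+sB)z_j)$, where $\mathbf e_j$ is a standard basis vector. Any remaining records are $(0,0)$.

Now $A=(1+sB)I$. The residuals lie in $\{0,\pm1\}$, and there are $Ns$ non-zero leverage scores, each at most $1/s$. So \eqref{eq:promise} holds. Moreover,
\[
\bar f_*=s\sqrt{B/N}\sum_jz_j,\qquad V_*=\frac1{1+sB}.
\]
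Since $N\le D\le B^2s^3$, we have $\epsilon\sqrt{V_*}<s\sqrt{B/N}$. The estimate thus determines $\sum_jz_j$, and with it $\prod_jz_j$.

We use Ambainis's adversary bound \cite{AmbAdv}. Suppose that each string is related to $a$ strings with the opposite answer. Suppose also that, whenever two related strings differ at a position, the numbers of their relatives differing from them there have product at most $b$. Then $\Omega(a/\sqrt b)$ queries are needed. Relate two strings if one arises from the other by moving a non-zero symbol to another position of its block and changing its sign. Then $a=N(w-1)$ and $b=w-1$. The bound is $\Omega(N\sqrt{w-1})=\Omega(\sqrt{mD\ell})$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:std}]
\emph{Lower bounds.} By \eqref{eq:pyth}, an accurate output has $\E(M-f_*)^2\le2v(m)$. For a quantum algorithm, Lemma \ref{lem:fisher} then gives $u(4T^2/\sigma^2)\le2v(m)$. Given $f$, a classical algorithm sees at most $T$ i.i.d.\ records, however it chooses their indices. So in the classical case $u(T/\sigma^2)\le v(T)\le2v(m)$.

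For the Mat\'ern kernel, let $g$ be a smooth bump of height one and width $b\le1$ centred at $x_*$. Then $\norm g_H^2=O(b^{-2\nu})$ and $\norm g_\mu^2=O(b^d)$. Optimising $b$ gives $u(t)=\Omega((1+t)^{-2\nu/(2\nu+d)})$. For the other kernels, $g=\phi_*$ gives $u(t)=\Omega(1/(1+t))$. Comparison with the bound on $v(m)$ in Lemma \ref{lem:order} proves all the lower bounds, taking $\nu$ large in case (b).

\emph{Upper bounds.} We use Theorem \ref{thm:alg} with $\ell=1$, $\delta=m^{-9}$, $\rho$ as in \eqref{eq:rho}, and accuracy $\epsilon/8$.

In case (b), for any $\gamma>0$, all inputs lie within $m^\gamma$ of the origin with probability $1-O(m^{-9})$. Cover this region by balls of radius $m^{-1/(2\nu)}$. Lemma \ref{lem:order} gives $D=O(m^{d\gamma+d/(2\nu)})$, and the exponent can be made arbitrarily small. The algorithm takes $\Ot(D^{5/2}\sqrt m)$ operations.

In case (a), take $R$ from Lemma \ref{lem:screen} with $\gamma=\epsilon^2/8$. Treat each record outside the cube as a blank with $\phi=0$ and $y=0$, which costs $O(1)$ operations per query. With probability $1-O(m^{-9})$ the cube holds $O(mh^d)$ inputs. Lemma \ref{lem:order} then gives $D=O(1+mh^{d+2\nu})=O(1)$, and \eqref{eq:rho} holds for the reduced data too. So $\Ot(\sqrt m)$ operations estimate the reduced posterior mean $\bar f_*^R$ and variance $V_*^R$. Given inputs for which the conclusion of Lemma \ref{lem:screen} holds,
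\[
\E\big[(\bar f_*^R-\bar f_*)^2\mid x_1,\dots,x_m\big]=V_*^R-V_*\le\epsilon^2V_*/8 .
\]

In both cases, clip the output to $[-m,m]$. The successful runs contribute at most $\epsilon^2v(m)/2$ to $\E(M-\bar f_*)^2$. Given the inputs, $\bar f_*$ is centred Gaussian with variance at most $k(x_*,x_*)$. The failures and the clipping therefore add $o(1/m)$, whereas $v(m)\ge u(m/\sigma^2)=\Omega(1/m)$. The output is accurate for all large $m$, and for bounded $m$ we compute it exactly.
\end{proof}

\newpage
\appendix
\renewcommand{\thesection}{S\arabic{section}}
\section*{Supplementary Material}

\section{Effective Dimension and Learning Curve of Stationary Kernels}

\begin{proof}[Proof of Lemma \ref{lem:order}]
Identify $\phi(x)$ with the function $e^{\ii\xi\cdot x}$ in $L_2(\varsigma)$. For $|x-x_0|\le b$, approximate it by
\[
\mathbf 1_{\{b|\xi|\le1\}}\,e^{\ii\xi\cdot x_0}\sum_{j<q}\frac{(\ii\xi\cdot(x-x_0))^j}{j!}.
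\]
The pointwise error is at most $\min(1,b|\xi|)^q$, so its squared norm is $O(b^{2\nu})$. As $x$ varies, the approximations lie in a space of dimension $O(1)$. Thus all $n$ features are within squared distance $O(b^{2\nu})$ of one space of dimension $O(N)$. By the Eckart--Young theorem, the eigenvalues of $K$ after the first $O(N)$ sum to $O(nb^{2\nu})$. An eigenvalue $\lambda$ contributes at most $\min(1,\lambda/\sigma^2)$ to the effective dimension, which proves the first claim.

For the second, let $\psi$ be a bounded function supported in the unit ball, with integral one and vanishing moments of orders $1,\dots,q-1$. Let $p$ be the density of $\mu$, and for small $b$ set $h(x)=b^{-d}\psi((x-x_*)/b)/p(x)$. Then $\norm h_\mu^2=O(b^{-d})$, and
\[
\norm{\phi_*-\E_\mu[h\phi]}_H^2=\int\Big|1-\int\psi(z)e^{\ii b\xi\cdot z}dz\Big|^2d\varsigma(\xi)=O(b^{2\nu}),
\]
since the integrand is $O(\min(1,b|\xi|)^{2q})$. Apply Lemma \ref{lem:curve} with $b=n^{-1/(2\nu+d)}$.
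\end{proof}

\section{Screening for the Mat\'ern Kernel}

\begin{proof}[Proof of Lemma \ref{lem:screen}]
Move $x_*$ to the origin and measure lengths in units of $h$, so that the cube becomes $Q=[-R,R]^d$. We take $R$ to be an integer and $m$ large in terms of $R$. Constants $c,C>0$ are independent of both. Let $s=\nu+d/2$ and $a=\alpha h\le1$. In these units,
\[
\norm g_H^2=c\,h^{-2\nu}\mathcal N_s(g)^2,\qquad\mathcal N_s(g)^2=\int(a^2+|\xi|^2)^s|\hat g(\xi)|^2d\xi .
\]
Let $\mathcal E(g)=\norm g_H^2+\sigma^{-2}\sum_{x_i\in Q}g(x_i)^2$. By \eqref{eq:feature}, $V_*^R=\max_gg(0)^2/\mathcal E(g)\ge V_*$. For the reverse inequality we cut $g$ off outside $Q$.

\emph{The norm in real space.} Write $s=q+t$ with $q$ an integer and $0\le t<1$. The multinomial theorem gives constants $c_\beta>0$ with
\begin{equation}\label{eq:multi}
\mathcal N_s(g)^2=\sum_{|\beta|\le q}c_\beta\,a^{2(q-|\beta|)}\mathcal N_t(\partial^\beta g)^2 .
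\end{equation}
For $t=0$, $\mathcal N_t$ is the $L_2$ norm. For $t>0$ we use
\[
(a^2+|\xi|^2)^t=a^{2t}+c\int_0^\infty(1-e^{-\tau|\xi|^2})e^{-\tau a^2}\tau^{-1-t}d\tau
\]
to obtain
\[
\mathcal N_t(w)^2=a^{2t}\norm w_{L_2}^2+\iint(w(x)-w(y))^2\mathcal J(x-y)\,dx\,dy,
\]
where $\mathcal J(z)=c\int_0^\infty e^{-|z|^2/(4\tau)-\tau a^2}\tau^{-1-t-d/2}d\tau$. We have $\mathcal J(z)\le C|z|^{-d-2t}$ for all $z$, and $\mathcal J(z)\ge c|z|^{-d-2t}$ for $|z|\le\sqrt d$.

Divide $Q$ into unit cubes $E$, and let $|g|_{s,E}$ be the top-order Sobolev--Slobodeckij seminorm on $E$. The terms with $|\beta|=q$ in \eqref{eq:multi} show that $\sum_E|g|_{s,E}^2\le C\mathcal N_s(g)^2$.

\emph{The data control the lower derivatives.} On a unit cube, $\norm g_{H^s(E)}\le C(|g|_{s,E}+\norm g_{L_2(E)})$. Since $s>d/2$, the space $H^s(E)$ embeds in a H\"older space of some exponent $\kappa>0$. Both facts are in \cite[Section 1.4]{Grisvard}. Divide $E$ into subcubes of side $\eta$ and choose a point $z_j$ in each. Then
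\[
\norm g_{L_2(E)}\le\max_j|g(z_j)|+C\eta^\kappa\norm g_{H^s(E)}.
\]
For a small $\eta$ depending only on $s$ and $d$, the last term can be absorbed, and
\[
\norm g_{H^s(E)}^2\le C\Big(|g|_{s,E}^2+\sum_jg(z_j)^2\Big).
\]
By the Chernoff bound, with probability $1-O(m^{-9})$ every subcube in $Q$ contains at least $c\,mh^d=c\,h^{-2\nu}$ inputs. On this event, average the inequality over choices of the $z_j$ among the inputs and sum over $E$. For all $g\in H$, this gives
\begin{equation}\label{eq:sampling}
\norm g_{H^q(Q)}^2\le C\Big(\mathcal N_s(g)^2+h^{2\nu}\sum_{x_i\in Q}g(x_i)^2\Big)\le Ch^{2\nu}\mathcal E(g).
\end{equation}

\emph{The cut-off.} Let $\chi(x)=\chi_0(x/R)$, where $\chi_0$ is a fixed smooth function supported in $(-1,1)^d$, with $0\le\chi_0\le1$ and $\chi_0(0)=1$. If $t=0$, then $\mathcal N_t(\chi w)\le\mathcal N_t(w)$. If $t>0$, order each pair of points so that $\chi(x)\ge\chi(y)$, and use
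\[
|\chi(x)w(x)-\chi(y)w(y)|\le|w(x)-w(y)|+(\chi(x)-\chi(y))|w(x)| .
\]
The last term vanishes unless $x\in Q$, and $\int(\chi(x)-\chi(y))^2\mathcal J(x-y)\,dy\le CR^{-2t}$. Hence
\[
\mathcal N_t(\chi w)\le\mathcal N_t(w)+CR^{-t}\norm w_{L_2(Q)}.
\]
For $|\beta|\le q$, the Leibniz rule shows that $\partial^\beta(\chi g)-\chi\,\partial^\beta g$ has $H^1$ norm at most $CR^{-1}\norm g_{H^q(Q)}$. The $H^1$ norm dominates $\mathcal N_t$. The triangle inequality in \eqref{eq:multi} now gives
\[
\mathcal N_s(\chi g)\le\mathcal N_s(g)+\epsilon_R\norm g_{H^q(Q)},
\]
where $\epsilon_R$ is independent of $m$ and tends to zero as $R\to\infty$.

By \eqref{eq:sampling}, $\norm{\chi g}_H\le\norm g_H+C\epsilon_R\mathcal E(g)^{1/2}$. Also $\sum_{i\le m}(\chi g)(x_i)^2\le\sum_{x_i\in Q}g(x_i)^2$. Therefore $\norm{\chi g}_A\le(1+C\epsilon_R)\mathcal E(g)^{1/2}$. Since $(\chi g)(0)=g(0)$, formula \eqref{eq:feature} gives $V_*^R\le(1+C\epsilon_R)^2V_*$. Choosing $R$ large completes the proof.
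\end{proof}

\end{document}
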